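# The Reach and the True Order of Local Gaussian Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Gaussian regularizer of Kim, Tompkin, Pfister and Theobalt sums Gaussian kernel norms over $k$-nearest-neighbor patches. It is meant to be local, of infinite order, and free of the spikes that the graph Laplacian produces. We ask what distance one patch actually measures. On an $m$-dimensional manifold with bandwidth $\sigma$, the answer is a sharp radius $\sigma(m!\,k)^{1/2m}/\sqrt2$, which can be far larger than the patch. This radius determines the continuum limit. With the published bandwidth rule and growing $k$, the basic regularizer converges to a Dirichlet energy and its null-space augmentation to a Hessian energy. Semi-supervised learning then collapses for $m\ge2$ and $m\ge4$, respectively. With a fixed bandwidth on the flat torus, the basic regularizer does have infinite order, but augmenting its null space turns it into the Laplacian. We also give a modification with the same sparsity that excludes spikes in any dimension.

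## 1. Introduction

With few labels and many unlabeled points, graph Laplacian regularization returns a nearly constant function with a spike at each label [2]. Powers of the Laplacian can prevent this [3], but they fill in the matrix. Kim et al. [1] proposed a sparse alternative. On each nearest-neighbor patch, they subtract a constant or an affine function from the data and charge the Gaussian reproducing kernel Hilbert space (RKHS) norm of what remains. This norm contains derivatives of every order, and they argue that degenerate solutions are therefore excluded. They leave a rigorous limit analysis open.

Such analyses exist for other methods. Thresholds for degeneracy are known for the $p$-Laplacian [4] and for powers of the Laplacian [5]. Weihs et al. [6] show that classical hypergraph learning has a first-order limit, and Wu and Wu [7] find the limit of locally linear embedding. The local Gaussian regularizer poses a different problem. Its local matrices invert extremely ill-conditioned kernel matrices, and the polynomials that it subtracts do not belong to the RKHS.

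The closest work on these difficulties concerns a single Gaussian interpolant. In one dimension, Xu and Stein [8] and Dette and Zhigljavsky [9] study the growth of its norm for polynomial data. Its ability to extrapolate is also known [10]. Karvonen and Oates [11] bound the extrapolation error in several dimensions for designs containing a product grid, and remark that generic designs appear difficult.

We ask how far the interpolant of one patch extrapolates, and what the sum over all patches then measures. We find the exact radius for random patches and use it to compute the continuum limit with its constants. On manifolds, the analysis includes the estimated tangent planes and the adaptive bandwidth of [1]. To our knowledge, no continuum limit was previously known for this regularizer. All proofs are in the supplemental material that follows the conclusion.

## 2. Problem statement

Let $m\ge2$. Let $M$ be either a compact, connected, real-analytic $m$-dimensional submanifold of $\mathbb R^n$ without boundary, or the flat torus $\mathbb T=\mathbb R^m/\mathbb Z^m$. The points $X_1,X_2,\dots$ are independent with a smooth positive density $p$, and we observe the first $u$. We write $\|f\|_u^2=u^{-1}\sum_i f(X_i)^2$, and $\operatorname{Var}_u$ for the empirical variance. The unit ball of $\mathbb R^m$ is $B$, its volume is $\omega_m$, and $B_r=rB$.

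**The regularizer.** The patch $\mathcal N_i$ consists of the $k$ samples nearest to $X_i$, including $X_i$. Its coordinates are $\pi_i(X)=U_i^\top(X-X_i)$, where $U_i$ holds the $m$ leading principal directions of the patch. On $\mathbb T$ we use the flat coordinates $\pi_i(X)=X-X_i$. Put $Z_i=\pi_i(\mathcal N_i)$ and $K(x,x')=\exp(-|x-x'|^2/\sigma_i^2)$.

Fix $s\ge1$. Let $\ell_i$ be the least-squares fit to $f$ on $Z_i$ among polynomials of degree less than $s$ with $\ell_i(0)=f(X_i)$. Let $q_i$ be the interpolant of $f-\ell_i$ on $Z_i$ with least RKHS norm. Define
$$F_i=\ell_i+q_i,\qquad \mathcal R_s(f)=\sum_{i=1}^u\|q_i\|_K^2 .$$
Then $\mathcal R_1$ is the regularizer $\mathcal R_G$ of [1]. Its augmented version $\mathcal R_{G'}$, used in the experiments there, is $\mathcal R_2$.

Given labels $Y_1,\dots,Y_l$ with $l$ fixed, the learned function $\hat f_u$ minimizes
$$\sum_{i\le l}(Y_i-f(X_i))^2+\lambda_u\mathcal R_s(f).$$
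We also consider *hard constraints*, where $\mathcal R_s$ is minimized subject to $f(X_i)=Y_i$ for $i\le l$. We say that $\mathcal R_s$ *collapses* if $\operatorname{Var}_u(\hat f_u)\to0$ for all labels, both under hard constraints and for every sequence $\lambda_u>0$.

**Scales.** We assume $\sigma_i=(1+o(1))\,\sigma\,b(X_i)$ uniformly in $i$, with $b$ smooth and positive and $\sigma=\sigma(u)$ deterministic and bounded. Set
$$\epsilon=(k/u)^{1/m},\quad N=(m!\,k)^{1/m},\quad R=\sigma\sqrt{N/2},\quad R_i=\sigma_i\sqrt{N/2},\quad \kappa=\omega_m(N/2\pi)^{m/2}.$$
Patches have radius of order $\epsilon$. We call $R_i$ the *reach* of a patch; it is unrelated to the reach of a submanifold. Throughout,
$$k/(\log u)^m\to\infty,\qquad k/u\to0,\qquad R/\epsilon\to\infty. \tag{1}$$
We consider two regimes.

- *Short reach:* $R\to0$.
- *Long reach:* $M=\mathbb T$, $p\equiv b\equiv1$, $\sigma_i=\sigma\to\sigma_\infty\in[0,\infty)$, $k=u^{o(1)}$, and $R\to R_\infty\in(0,\infty]$.

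The rule of [1] sets $\sigma_i$ to one tenth of the mean distance to the neighbors. This gives $\sigma\asymp\epsilon$, $b=p^{-1/m}$ and $R\asymp(k^{3/2}/u)^{1/m}$. It satisfies (1) and has short reach whenever $(\log u)^m\ll k\ll u^{2/3}$.

**Convergence.** We write $f_u\to f$ if $\|f_u-\phi\|_u\to\|f-\phi\|_{L^2(p)}$ for every smooth $\phi$. The convergence is *uniform* if $\max_i|f_u(X_i)-f(X_i)|\to0$. A *test function* is the restriction to $M$ of a polynomial, or a trigonometric polynomial on $\mathbb T$.

**Definition 1.** Energies $\mathcal E_u$ *converge* to $\mathcal E$ if the following hold.

1. If $f_u\to f$, then $\liminf\mathcal E_u(f_u)\ge\mathcal E(f)$.
2. For every test function $\phi$, $\mathcal E_u(\phi)\to\mathcal E(\phi)$.
3. There is $C$ such that $\operatorname{Var}_u(f)\le C\mathcal E_u(f)$ for all large $u$ and all $f$.

Test functions are dense in the domain of each limit below. The first two conditions therefore give $\Gamma$-convergence, in the manner of [12]. All statements hold almost surely.

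## 3. The reach of a patch

The argument for high order in [1] rests on the following identity [13], written in our normalization:
$$\frac{\|q\|_K^2}{\kappa}=\frac1{|B_{R_i}|}\sum_{j\ge0}\frac{\sigma_i^{2j}}{4^jj!}\int_{\mathbb R^m}|\nabla^jq|^2 . \tag{2}$$
The integrals run over all of $\mathbb R^m$, so we need to know where $q_i$ lives and what it equals there.

**Theorem 1.** *Assume short or long reach, and let $0<\theta<1$. There is $c>0$ such that the following hold for all large $u$, all $f$, and all $i,j$.*

*(a) If $\operatorname{dist}(y,X_i)\le\theta R_i$ and $\operatorname{dist}(y,X_j)\le\theta R_j$, then*
$$|F_i(\pi_iy)-F_j(\pi_jy)|\le e^{-cN}\big(\mathcal R_s(f)^{1/2}+\|f\|_u\big).$$

*(b) If $|x|\ge R_i/\theta$, then $|q_i(x)|\le e^{-cN}\|q_i\|_K$.*

*On $\mathbb T$, part (a) is read on the universal cover, with the sample extended periodically.*

Since $N\gg\log u$, the factor $e^{-cN}$ beats every power of $u$. Take $y=X_j$ in (a). For any $f$ of polynomially bounded size and energy, one patch predicts the value at every sample within distance $\theta R_i$. Beyond its reach, $q_i$ is essentially zero. With the bandwidth rule of [1], a patch of $k$ points thus measures about $k^{3/2}$ samples.

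The radius has a simple explanation. Roughly, $k$ generic values determine a Taylor expansion up to degree $N$. In the standard orthonormal basis of the RKHS, the squares of the elements of degree at most $N$ sum at $x$ to $\mathbb P\{\mathrm{Poisson}(2|x|^2/\sigma_i^2)\le N\}$. This probability drops from one to zero at $|x|=R_i$.

## 4. The limit on data manifolds

Theorem 1 suggests that (2) measures $f-\ell_i$ on a ball of radius $R_i$. At that scale, the $j$-th term carries a weight of order $N^{-j}$. Only the term $j=0$ should survive, and the order of the regularizer should be set by what is subtracted.

**Theorem 2.** *Assume short reach and put $\mathcal E_u=\mathcal R_s/(u\kappa R^{2s})$.*

*(a) For every $s$, $\mathcal E_u(\phi)$ is bounded for each test function $\phi$. Every sequence with $\mathcal E_u(f_u)+\|f_u\|_u^2$ bounded has a subsequence converging to an element of $H^s(M)$. The convergence is uniform if*
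$$2s>m\quad\text{and}\quad R^{2s-m}\sqrt k\to0. \tag{3}$$

*(b) For $s=1$ and $s=2$, respectively, $\mathcal E_u$ converges to*
$$\frac1{m+2}\int_M|\nabla f|^2\,b^2p\,dV,\qquad \frac1{4(m+2)(m+4)}\int_M\big(2|\nabla^2f|^2+(\Delta f)^2\big)\,b^4p\,dV,$$
*with the value $+\infty$ outside $H^s(M)$.*

With the rule of [1], the first limit has weight $p^{1-2/m}$, as for the ordinary $k$-nearest-neighbor graph Laplacian (compare [14]).

**Corollary 1.** *Assume short reach.*

*(a) $\mathcal R_1$ collapses for $m\ge2$, and $\mathcal R_2$ collapses for $m\ge4$.*

*(b) If $s=2$ and (3) holds, the hard-constraint solution converges uniformly to the unique interpolating minimizer of the Hessian energy above.*

*(c) For any $s$ satisfying (3), the hard-constraint minimizers of $\mathcal E_u+\|\cdot\|_u^2$ have uniformly convergent subsequences. Every limit is continuous and fits the labels.*

Part (c) is a repair: subtract a local polynomial of degree $\lfloor m/2\rfloor$ and add a diagonal term. The sparsity pattern does not change. Condition (3) then holds for the bandwidth rule of [1] whenever $k=u^{o(1)}$.

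## 5. Wide kernels and augmented null spaces

One might try to keep the higher derivatives in (2) by shrinking the bandwidth slowly, or not at all. On the torus we can determine the outcome. Let $t_1(a)=1$ and $t_2(a)=1+\mathrm ia$.

**Theorem 3.** *Assume long reach and $s\in\{1,2\}$. Then $\mathcal E_u=\mathcal R_s/(u\kappa R^{2s-2})$ converges to*
$$\mathcal E(f)=\sum_{\xi\in2\pi\mathbb Z^m\setminus\{0\}}\mu(\xi)\,|\hat f(\xi)|^2,$$
*where*
$$\mu(\xi)=\begin{cases}\dfrac{R_\infty^{2-2s}}{\omega_m}\displaystyle\int_B\big|e^{\mathrm iR_\infty\xi\cdot w}-t_s(R_\infty\xi\cdot w)\big|^2dw,&R_\infty<\infty,\\[2mm] 1+e^{\sigma_\infty^2|\xi|^2/4},&R_\infty=\infty,\ s=1,\\[1mm] |\xi|^2/(m+2),&R_\infty=\infty,\ s=2.\end{cases}$$
*If $s=1$ and $\sigma_\infty>0$, the hard-constraint solution converges uniformly to the unique interpolating minimizer of $\mathcal E$. In every other case, $\mathcal R_s$ collapses.*

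At fixed bandwidth, $\mathcal R_1$ therefore has infinite order, as intended in [1]. Augmenting its null space destroys this. The subtracted affine function is extrapolated to distance $R\to\infty$, where it costs about $R^2|\nabla f(X_i)|^2$, and this cost dominates all other terms.

**Corollary 2.** *On $\mathbb T$ with uniform density, assume (1), $k=u^{o(1)}$, and a common bounded bandwidth $\sigma$. Let $l\ge2$. Then $\mathcal R_1$ collapses if and only if $\sigma\to0$. If $m\ge4$, then $\mathcal R_2$ collapses for every such bandwidth sequence.*

## 6. Discussion

Our results concern the large-sample behavior of the method. They do not contradict the experiments of [1], which use $20\le k\le40$. Because of the factor one tenth in the bandwidth rule, the reach exceeds the patch radius only once $N$ is larger than about $200$.

We do not treat fixed $k$, bandwidths with $R=O(\epsilon)$, or manifolds with boundary. We also leave open the short-reach case with $2s>m$ in which (3) fails. Analyticity is essential to our proof of Theorem 1, which continues local interpolants from one chart to the next. We make no claim for manifolds that are only smooth.

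## 7. Conclusion

The local Gaussian regularizer acts at the scale $\sigma(m!\,k)^{1/2m}/\sqrt2$. When this scale is small but exceeds the patch radius by a growing factor, the order of the regularizer is one more than the degree of the subtracted polynomial. The published versions therefore degenerate in high dimension, and raising that degree excludes spikes.

---

# Supplemental material

## A. Conventions and standard facts

Constants may depend on $M,p,b,s$ and on fixed auxiliary parameters. Estimates hold for large $u$, uniformly in $i$. A quantity is *negligible* if it is $O(u^{-A})$ for every $A$. By (1), $u^C=e^{o(N)}$, and $\epsilon,\sigma,R\ge1/u$.

**Sampling.** Suppose $h\to0$ and $uh^m/\log u\to\infty$. Partition $M$ into cells of diameter at most $h$ and volume at least $ch^m$. By Chernoff's bound and Borel–Cantelli, every cell contains $(1+o(1))u\int_{\rm cell}p$ samples. Taking $h=\eta\epsilon$ for each rational $\eta>0$ gives the following facts.

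- The distance $r_i$ from $X_i$ to the nearest sample outside $\mathcal N_i$ is $(1+o(1))\epsilon(\omega_mp(X_i))^{-1/m}$.
- The rescaled patches become uniformly distributed in the tangent unit ball. Hence the principal plane tends to the tangent plane, and the least-squares problem is well conditioned:
$$\sup_{B_{r_i}}|\ell_i|\le C\max_{\mathcal N_i}|f|. \tag{4}$$

Let $\chi_i$ be the local inverse of $\pi_i|_M$. By analyticity and compactness, it extends holomorphically to a complex ball of fixed radius, with uniform bounds. Its 2-jet at $0$ differs by $o(1)$ from that of a normal coordinate chart. A union bound also shows that all distances between samples eventually exceed $u^{-2}$.

For short reach we need a quadrature estimate, uniform over smooth $\phi$:
$$\Big|\frac1u\sum_i\phi(X_i)-\int\phi\,p\,dV\Big|\le o(1)\sum_{j\le m+2}\sigma^j\|\nabla^j\phi\|_{L^1}. \tag{5}$$
Since $u\sigma^m\gg\sqrt k\gg\log u$, we may use cells with $h=o(\sigma)$. The error on a cell is at most its volume times $o(1)(\sup|\phi|+\sigma\sup|\nabla\phi|)$. Sobolev's inequality on balls of radius $\sigma$ then gives (5).

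**Polynomials.** Let $P$ be a real polynomial of degree at most $d$, and put $D_d=\binom{d+m}m$. We use three classical inequalities.

- Brudnyi–Ganzburg [15]: $\sup_B|P|\le(4m|B|/|E|)^d\sup_E|P|$ for measurable $E\subset B$.
- Markov: $\sup_B|\nabla P|\le d^2\sup_B|P|$.
- Bernstein–Walsh: $\sup_{z\in\mathbb C^m,\,|z|\le\rho}|P(z)|\le(C\rho/r)^d\sup_{B_r}|P|$ for $\rho\ge r$.

## B. Polynomials on random patches

Discrete Remez inequalities were studied by Yomdin [16]. To identify the reach, we need one that holds arbitrarily close to the critical number of points. The vertex-counting step below is the sample compression idea of scenario optimization [17].

**Lemma 1.** *For $0<\delta\le1/2$ there are $C,j_0$ with the following property. If $S\subset Z_i$, $|S|=j\ge j_0$, $D_d\le(1-\delta)j$ and $\deg P\le d$, then*
$$\sup_{B_{r_i}}|P|\le e^{C\tau(j)}\max_S|P|,\qquad \tau(j)=j^{1/m}\Big(\log\frac{ek}j+\frac{\log u}j\Big).$$

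*Proof.* Take the largest admissible $d$ and put $D=D_d$. Condition on $X_i$, on $r_i$ (which we may assume small), and on the set of indices in the patch. The other $k-1$ patch points are then independent and identically distributed.

First fix an orthonormal frame $U$ whose plane makes an angle at most $\pi/4$ with $T_{X_i}M$. The points $U^\top(X-X_i)/r_i$ have a law $\nu$ on $B$ with bounded density. By Brudnyi–Ganzburg, for $0<t<1$,
$$\nu\{|P|\le1\}\ge t\quad\Longrightarrow\quad\sup_B|P|\le\Lambda:=(C/t)^d.$$

Fix $j$ patch indices and discard $i$ if present, leaving $j'\ge j-1$ random points. Almost surely, any $D$ of them determine a polynomial of degree at most $d$. So the polynomials bounded by $1$ at these points form a compact polytope, and $\sup_B|P|$ is maximized over it at a vertex.

Each vertex interpolates a choice of signs at $D$ of the points. For a fixed choice of points and signs, this interpolant is independent of the other $j'-D$ points. The probability that it lies in the polytope and has $\nu\{|P|\le1\}<t$ is thus at most $t^{j'-D}$. Therefore the desired inequality holds with constant $\Lambda$, except with probability $4^jt^{j'-D}$.

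By Markov's inequality, it then holds with constant $2\Lambda$ for all frames within $(2d^2\Lambda)^{-1}$ of $U$. A net of this mesh has at most $(C/t)^{Cd}$ elements. Since $d\le Cj^{1/m}$ and $m\ge2$, for $j\ge j_0$ we have $Cd\le\delta j/4$ and $j'-D\ge3\delta j/4$. So the inequality holds for all these frames, including $U_i$, except with probability $C_1^jt^{\delta j/2}$. On $\mathbb T$ no net is needed.

Choose $t^{\delta/2}=u^{-4/j}j/(C_1ek)$. A union bound over the at most $(ek/j)^j$ subsets gives probability $u^{-4}$, and $\log(2\Lambda)\le C\tau(j)$. Sum over $i$ and $j$ and apply Borel–Cantelli. ∎

**Lemma 2.** *For $\delta>0$, every $v:Z_i\to\mathbb R$ has a polynomial interpolant $P$ of degree at most $(1+\delta)N$ with $\sup_{B_{r_i}}|P|\le e^{CN}\max|v|$.*

*Proof.* It suffices to construct the Lagrange polynomial of a point $x\in Z_i$. Let $S\subset Z_i\setminus\{x\}$, $j$ and $d$ be as in Lemma 1. Minimize $\sum_S|P|$ subject to $\deg P\le d$ and $P(x)=1$, and choose a minimizer with the most zeros in $S$.

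It has at least $D_d-1$ such zeros. Otherwise some $Q\ne0$ of degree at most $d$ vanishes at $x$ and at those zeros. By Lemma 1, $Q$ does not vanish on all of $S$. Along $P+tQ$ the objective is affine, hence constant, until a new zero appears, which is a contradiction.

Comparison with the constant $1$ gives $\max_S|P|\le j$. Hence $\sup_{B_{r_i}}|P|\le e^{C\tau(j)}$.

Apply this step to $Z_i\setminus\{x\}$, with a small parameter $\delta'$ in Lemma 1 and the largest admissible degree. That degree is at most $N$, and $j_1\le2\delta'k$ points remain where $P\neq0$. Repeat on the remaining points with parameter $1/2$. Step $t$ uses degree at most $(m!\,j_t)^{1/m}$ and leaves $j_{t+1}\le\frac34j_t$ points. When only boundedly many points remain, remove each with an affine factor equal to $1$ at $x$ and of size at most $Cu^2$.

The product of all the factors is a Lagrange polynomial. Its degree is at most $N+C\delta'^{1/m}N+C$, which is below $(1+\delta)N$ for small $\delta'$. The logarithm of its supremum is at most
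$$CN+C\sum_t\tau(j_t)+C\log u\le C'(N+\log u)\le C''N,$$
because the $j_t$ decrease geometrically and $m\ge2$. ∎

## C. One patch, and the proof of Theorem 1

In Lemmas 3 and 4 we use the variable $w=x/R_i$. The kernel becomes $e^{-N|w-w'|^2/2}$. The patch becomes a set $Z\subset B_r$ with $r=r_i/R_i\to0$. Write $\|g\|_Z$ for the least RKHS norm of an interpolant of $g|_Z$.

The functions $(N^{|\alpha|}/\alpha!)^{1/2}w^\alpha e^{-Nw\cdot w/2}$ form an orthonormal basis of the RKHS [18]. Cauchy–Schwarz gives
$$|q(z)|\le\|q\|_K\,e^{N|\operatorname{Im}z|^2},\qquad z\in\mathbb C^m. \tag{6}$$
For $g$ holomorphic near $\{|z|\le\rho\}$ and real at real points, put
$$[g]_\rho=\sup_{|z|\le\rho}|g(z)|\,e^{-N|\operatorname{Im}z|^2}.$$
Then $G(z)=g(z)e^{Nz\cdot z/2}$ satisfies $|G(z)|\le[g]_\rho\, e^{N|z|^2/2}$ for $|z|\le\rho$. Part (a) below is a Schwarz lemma for functions with many zeros, a device familiar from transcendence theory.

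**Lemma 3.** *(a) For $\theta<1$ there are $\delta,c>0$ such that, if $g$ vanishes at $(1-\delta)k$ or more points of $Z$, then $\sup_{B_\theta}|g|\le e^{-cN}[g]_1$.*

*(b) For $\rho>1$, $\|g\|_Z\le N^m[g]_\rho$.*

*Proof.* Normalize the relevant seminorm to $1$, and let $G=\sum G_j$ be the homogeneous expansion.

(a) Choose $\gamma\in(\theta,1)$ and $\delta$ with $\gamma^m<(1-\delta)^2$. Let $d=\lfloor\gamma N\rfloor$ and $T=\sum_{j\le d}G_j$. Cauchy's estimate gives $|G_j(z)|\le e^{N/2}|z|^j$. Hence $|T|\le2e^{N/2}r^{d+1}$ at the zeros of $g$ in $Z$.

Lemma 1 and Bernstein–Walsh give $|T|\le e^{CN}r^{d+1}$ on the complex ball of radius $r$. So for $j\le\gamma^2N$ and $|w|\le1$,
$$|G_j(w)|\le e^{CN}r^{d+1-j}\le e^{CN}r^{(\gamma-\gamma^2)N}\le e^{-N}.$$
For larger $j$, Cauchy's estimate at radius $\gamma$ gives $|G_j(w)|\le e^{\gamma^2N/2}t^j$, where $t=|w|/\gamma$. Thus, for real $|w|\le\theta$,
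$$|g(w)|\le Ne^{-N}+C\exp\Big(\gamma^2N\Big[\frac{1-t^2}2+\log t\Big]\Big).$$
The bracket increases on $(0,1]$ and vanishes at $1$. Since $t\le\theta/\gamma<1$, the claim follows.

(b) Let $d=\lfloor\rho^2N\rfloor$ and $T=\sum_{j\le d}G_j=\sum a_\alpha z^\alpha$. Cauchy's estimate on the polydisc with radii $\sqrt{\alpha_j/N}$ gives
$$|a_\alpha|^2\,\alpha!\,N^{-|\alpha|}\le\prod_j\alpha_j!\,e^{\alpha_j}\alpha_j^{-\alpha_j}\le CN^{m/2}.$$
Hence $\|Te^{-Nw\cdot w/2}\|_K^2\le CN^{3m/2}$.

On $Z$ we have $|G-T|\le e^{CN}r^{\rho^2N}$. Interpolate these values, using Lemma 2, by a polynomial $P$ of degree at most $\rho N$. On $|z|\le\rho$, Bernstein–Walsh gives $|P|\le e^{CN}r^{(\rho^2-\rho)N}\le1$. The same coefficient estimate therefore applies to $P$. The function $(T+P)e^{-Nw\cdot w/2}$ interpolates $g$ and has norm at most $CN^{3m/4}$. ∎

Let $\Gamma(w)=(N/\pi)^{m/2}e^{-N|w|^2}$.

**Lemma 4.** *(a) Let $1<\rho\le2$ and $|H(y)|\le A\exp(N(|y|-2)_+^2/2)$. Then*
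$$\kappa^{-1/2}\|\Gamma*H\|_Z\le\Big(\frac1{\omega_m}\int_{B_\rho}H^2\Big)^{1/2}+Ae^{-cN}.$$

*(b) If $g$ is holomorphic near $\{|z|\le8\}$ and real at real points, then $\kappa^{-1/2}\|g\|_Z\le C\sup_{|z|\le8}|g|$.*

*Proof.* (a) By (2) and Plancherel, $\kappa^{-1}\|\Gamma*(H1_{B_\rho})\|_K^2=\omega_m^{-1}\int_{B_\rho}H^2$. For $1<\rho'<\rho$, the remaining part $g=\Gamma*(H1_{|y|>\rho})$ satisfies
$$[g]_{\rho'}\le A(N/\pi)^{m/2}\int_{|y|>\rho}e^{-N(|y|-\rho')^2/2}\,dy\le Ae^{-cN}.$$
Apply Lemma 3(b).

(b) Normalize the supremum to $1$, and let $T$ be the Taylor polynomial of $g$ of degree $\lfloor N\rfloor$. Then $[g-T]_2\le4^{1-N}$, so Lemma 3(b) handles $g-T$.

If $W$ has density $\Gamma$, then $H(y)=\mathbb E\,T(y+\mathrm iW)$ satisfies $\Gamma*H=T$. Also $\mathbb E|W|^j\le1$ for $j\le N$. Therefore
$$|H(y)|\le\sum_{j\le N}\Big(\frac{|y|+1}8\Big)^j\le2\max\Big(1,\frac{|y|+1}4\Big)^N\le2e^{N(|y|-2)_+^2/2}.$$
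Apply (a) with $\rho=2$. ∎

**Proof of Theorem 1.** (a) Put $\Theta=\mathcal R_s(f)^{1/2}+\|f\|_u$ and fix $\theta'\in(\theta,1)$. Call $i,j$ *adjacent* if $\operatorname{dist}(X_i,X_j)\le\eta\epsilon$. For small $\eta$, adjacent patches share at least $(1-\delta)k$ points, where $\delta$ comes from Lemma 3(a) for $\theta'$. The function
$$g(w)=F_i(R_iw)-F_j(\pi_j\chi_i(R_iw))$$
vanishes at the shared points.

The map $\pi_j\chi_i$ is a real affine map with Lipschitz constant at most $1+o(1)$, plus a term $O(|z|^2)$. On $\mathbb T$ it is a translation. Moreover $R_j/R_i\to1$. So in both regimes
$$|\operatorname{Im}\pi_j\chi_i(R_iz)|/R_j\le|\operatorname{Im}z|+o(1),\qquad |z|\le1.$$
By (4) and Bernstein–Walsh, $\ell_i$ and $\ell_j$ are at most $u^C\|f\|_u$ at the arguments involved. Together with (6), this gives $[g]_1\le e^{o(N)}\Theta$. Lemma 3(a) now yields
$$|F_i\pi_i-F_j\pi_j|\le e^{-cN}\Theta\quad\text{on }\chi_i(B_{\theta'R_i}).$$

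Now let $\operatorname{dist}(y,X_i)\le\theta R_i$. Following a geodesic, join $X_i$ to the sample nearest to $y$ by a chain of at most $u^C$ adjacent samples. Each $X_a$ in the chain satisfies $\operatorname{dist}(y,X_a)\le\theta'R_a$. Sum the last estimate along this chain and along the corresponding chain from $X_j$. The factor $u^C$ is absorbed by decreasing $c$.

(b) We return to the variable $w$. Since $q_i$ lies in the span of the kernel sections at $Z$, we have $|q_i(y)|\le\|q_i\|_K\|K(\cdot,y)\|_Z$. For $1<\rho<1/\theta\le|y|$, we have $[K(\cdot,y)]_\rho\le e^{-N(|y|-\rho)^2/2}$. Apply Lemma 3(b). ∎

## D. Proof of Theorem 2

**Step 1: test functions.** For a test function $\phi$, the functions $\phi\chi_i$ are holomorphic and uniformly bounded on a fixed complex ball. Let $T_i$ be the Taylor polynomial of $\phi\chi_i$ of degree $s-1$.

Least squares reproduces $T_i$, so (4) gives $|\ell_i-T_i|\le C\epsilon^s$ on $B_{r_i}$. On $|z|\le8R_i$, the difference is then at most $C\epsilon R^{s-1}=o(R^s)$. Hence
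$$R^{-s}(\phi\chi_i-\ell_i)(R_iw)=Q_i(w)+o(1),\qquad w\in\mathbb C^m,\ |w|\le8,$$
where $Q_i$ is homogeneous of degree $s$ with bounded coefficients.

Apply Lemma 4(b) to the error term. Apply Lemma 4(a) to the polynomial $H=e^{-\Delta/4N}Q_i$, whose coefficients differ from those of $Q_i$ by $O(1/N)$. Letting $\rho\downarrow1$ gives
$$e_i:=\frac{\|q_i\|_K^2}{\kappa R^{2s}}\le\frac1{\omega_m}\int_BQ_i^2+o(1).$$
Thus $\mathcal E_u(\phi)=u^{-1}\sum e_i$ is bounded.

For $s\le2$ we have $Q_i=J\phi(X_i,\cdot)+o(1)$, where
$$J\phi(y,w)=b(y)^s\,\nabla^s\phi(y)[w,\dots,w]/s!.$$
Here we identify the principal plane with the tangent plane by an isometry close to the projection. Therefore $\limsup\mathcal E_u(\phi)\le\mathcal E(\phi)$, where
$$\mathcal E(\phi)=\frac1{\omega_m}\int_M\int_B(J\phi)^2\,dw\;p\,dV.$$
The second and fourth moments of the ball turn this into the formulas of the theorem.

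**Step 2: an extension of $f$.** Suppose $\mathcal E_u(f)+\|f\|_u^2\le C$, and define $e_i$ as above for $f$. The errors in Theorem 1(a) are then negligible.

Put $h=R\min b/100$ and take a maximal $4h$-separated subset of $M$. Within distance $h$ of each of its points, choose a sample $X_a$ with the least $e_a$. Each such ball holds at least $cuR^m$ samples, so $\sum_aR^me_a\le C$.

Choose a partition of unity $\zeta_a$ supported in $B(X_a,6h)$, equal to $1$ on $B(X_a,h/2)$, and with $|\nabla^j\zeta_a|\le C_jR^{-j}$. Define
$$\tilde f=\sum_a\zeta_a\,F_a\pi_a=g+R^s\psi,\qquad g=\sum_a\zeta_a\,\ell_a\pi_a,\qquad \psi=R^{-s}\sum_a\zeta_a\,q_a\pi_a.$$
By Theorem 1(a), for every $i$ and each fixed $\theta<1$,
$$\tilde f-F_i\pi_i\ \text{ is negligible on }B(X_i,\theta R_i). \tag{7}$$
In particular, $\tilde f(X_i)-f(X_i)$ is negligible. We claim that, for all $j\ge0$,
$$\sigma^j\|\nabla^j\psi\|_{L^2}\le C_j,\qquad \|\nabla^jg\|_{L^2}\le C_j\max(1,R^{s-j}). \tag{8}$$

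By (2), $\sigma^{2j}\int|\nabla^jq_a|^2\le C_jR^{m+2s}e_a$. Bounded overlap and $\sigma\le R$ give the bound for $\psi$.

For $g$, let $|\ell_a|$ be the norm of the coefficient vector of $\ell_a$, and put $L^2=\sum_aR^m|\ell_a|^2$. When the supports of $\zeta_a$ and $\zeta_{a'}$ meet, consider
$$V=\ell_{a'}\pi_{a'}\chi_a-\ell_a\quad\text{on }B_{6h}.$$
By Theorem 1(a), $V$ equals $q_a-q_{a'}\pi_{a'}\chi_a$ up to a negligible error. So its mean square is at most $CR^{2s}(1+e_a+e_{a'})$. Its derivatives of order $j\ge s$ are at most $C_j|\ell_{a'}|$. Taylor's theorem and equivalence of norms on polynomials of degree less than $s$ give, for every $j$,
$$\sup|\nabla^jV|^2\le C_jR^{2s-2j}\big(1+e_a+e_{a'}+|\ell_{a'}|^2\big).$$
On the support of $\zeta_a$ we have $g=\ell_a\pi_a+\sum_{a'}\zeta_{a'}(\ell_{a'}\pi_{a'}-\ell_a\pi_a)$. Hence
$$\|\nabla^jg\|_{L^2}\le C_j(1+L)\max(1,R^{s-j}).$$

It remains to bound $L$. Since $g=\ell_a\pi_a$ on $B(X_a,h/2)$, we have $L\le C\|g\|_{H^{s-1}}$. The interpolation inequality $\|g\|_{H^{s-1}}\le\eta\|g\|_{H^s}+C_\eta\|g\|_{L^2}$, with $\eta$ small, yields $L\le C(1+\|g\|_{L^2})$.

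Applying (5) to $\psi^2$ gives $\|\psi\|_u\le C$, and so $\|g\|_u\le C$. Applying (5) to $g^2$ gives $\|g\|_{L^2}\le C+o(1)(1+L)$. Hence $L\le C$, which proves (8).

**Step 3: compactness.** For a bounded sequence $f_u$ as in (a), pass to a subsequence with $g_u\to f$ weakly in $H^s$ and strongly in $L^2$. Apply (5) to $(g_u-\phi)^2$ and use $R^s\|\psi_u\|_u\to0$. This gives $f_u\to f$.

Under (3), the compact embedding $H^s\subset C^0$ gives $g_u\to f$ uniformly. Sobolev's inequality at scale $\sigma$ and (8) give
$$\|R^s\psi_u\|_\infty^2\le CR^{2s}\sigma^{-m}\le CR^{2s-m}\sqrt k\to0.$$
This proves (a).

**Step 4: the lower bound.** Let $s\le2$ and $f_u\to f$. We may assume that the energies are bounded and, by Step 3, that $g_u\rightharpoonup f$ in $H^s$.

Take a smooth $\phi$ and a smooth radial cutoff $0\le\beta\le1$ supported in $B_\theta$, with $\theta<1$. Put
$$\Phi(y,w)=\beta(w)J\phi(y,w),\qquad v_i(w)=R^{-s}q_i(R_iw).$$
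By (2),
$$\omega_me_i\ge\int_Bv_i^2\ge2\int_Bv_i\,\Phi(X_i,\cdot)-\int_B\Phi(X_i,\cdot)^2. \tag{9}$$
By (7) and Taylor's formula, on the support of $\beta$ we have, up to a negligible error,
$$v_i(w)=\Big(\frac{R_i}R\Big)^s\int_0^1\frac{(1-t)^{s-1}}{(s-1)!}\nabla^s(g_u\chi_i)(tR_iw)[w,\dots,w]\,dt+\psi_u(\chi_i(R_iw))-\psi_u(X_i)+a_i\cdot w .$$
For $s=1$ the vector $a_i$ is zero. For $s=2$ the function $\Phi$ is even in $w$. In both cases the last term drops out of (9).

We use the following averaging fact. Let $\gamma_u$ be functions or tensor fields bounded in $L^2(M)$, let $\Psi$ be smooth and supported in $|w|\le\theta$, and fix $t\in(0,1]$. Then
$$\frac1u\sum_i\int\gamma_u(\chi_i(tR_iw))\,\Psi(X_i,w)\,dw=\int_M\gamma_u(y)\Big(\int\Psi(y,w)\,dw\Big)p(y)\,dV+o(1). \tag{10}$$
Indeed, after changing variables, the left side integrates $\gamma_u(y)$ against a sum over the samples within $O(R)$ of $y$. Since $R\gg\epsilon$, the cell counts show that this sum converges uniformly to $p(y)\int\Psi(y,w)\,dw$.

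By (10) and (5), the two terms containing $\psi_u$ cancel in the limit after averaging over $i$.

In the first term, replacing $\nabla^s(g_u\chi_i)$ by the covariant derivative $\nabla^sg_u$ costs $o(1)(|\nabla g_u|+|\nabla^sg_u|)$. By (8) and Sobolev's inequality at scale $R$,
$$\frac1u\sum_i\sup_{B(X_i,2R_i)}\big(|\nabla g_u|+|\nabla^sg_u|\big)\le C.$$
So that cost vanishes on average, and dominated convergence applies in $t$. Using (10) and weak convergence in (9), we obtain
$$\liminf\mathcal E_u(f_u)\ge\frac1{\omega_m}\int_M\int_B\big(2\beta\,Jf\,J\phi-\beta^2(J\phi)^2\big)\,dw\;p\,dV.$$
Let $\phi\to f$ in $H^s$ and $\beta\uparrow1$. This proves condition 1 of Definition 1, and with Step 1 it proves condition 2.

If condition 3 failed, there would be centered $f_u$, along a subsequence, with $\|f_u\|_u=1$ and $\mathcal E_u(f_u)\to0$. A limit point would have mean zero, norm one and $\mathcal E=0$. On a closed connected manifold, $\nabla f=0$ or $\Delta f=0$ forces $f$ to be constant. This is a contradiction. ∎

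**Proof of Corollary 1.** (a) We use the usual capacity argument, as in [4, 19]. If $2s\le m$, points have zero $H^s$ capacity. So there are smooth functions that fit the labels and have arbitrarily small $H^s$ norm. Approximating in $C^s$ and correcting finitely many values, we may take them to be test functions $\phi$.

Minimality gives $\mathcal E_u(\hat f_u)\le\mathcal E_u(\phi)$, for any $\lambda_u$ and under hard constraints. Conditions 2 and 3 give $\limsup\operatorname{Var}_u(\hat f_u)\le C\mathcal E(\phi)$, which is arbitrarily small.

(b) Comparison with an interpolating test function bounds the energy. By condition 3 and Theorem 2(a), the centered solutions are uniformly precompact. The constraint at $X_1$ then bounds their means. Every limit fits the labels. By conditions 1 and 2, its energy is at most that of every interpolating test function. These are dense in the constraint set, on which $\mathcal E$ is strictly convex.

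(c) Compare with an interpolating test function and apply Theorem 2(a). ∎

## E. Proof of Theorem 3

Here $R^{\pm1}$, $\sigma^{-1}$ and $\kappa$ are at most $u^{o(1)}$, while $\epsilon=u^{-1/m+o(1)}$. Write $T_y\phi$ for the Taylor polynomial of $\phi$ at $y$ of degree $s-1$.

**Upper bound.** For a trigonometric polynomial $\phi$, define $\phi^\sharp$ by $\widehat{\phi^\sharp}(\xi)=e^{\sigma^2|\xi|^2/8}\hat\phi(\xi)$. Convolution with $\Gamma$ fixes affine functions. Thus
$$H(w)=\phi^\sharp(X_i+Rw)-\ell_i(Rw)\quad\text{satisfies}\quad(\Gamma*H)(w)=\phi(X_i+Rw)-\ell_i(Rw).$$
By (4), $\ell_i-T_{X_i}\phi=O(\epsilon u^{o(1)})$ on $B_{2R}$. Apply Lemma 4(a), average over $i$, and use Parseval's identity:
$$\mathcal E_u(\phi)\le o(1)+\sum_\xi|\hat\phi(\xi)|^2\,\frac{R^{2-2s}}{\omega_m}\int_{B_\rho}\big|e^{\sigma^2|\xi|^2/8}e^{\mathrm iR\xi\cdot w}-t_s(R\xi\cdot w)\big|^2dw.$$
Let $u\to\infty$ and then $\rho\downarrow1$. If $R_\infty<\infty$, then $\sigma\to0$. If $R_\infty=\infty$, the oscillatory cross terms vanish. In each case the multiplier tends to $\mu(\xi)$ for $\xi\ne0$, and it is zero at $\xi=0$.

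**Lower bound.** Suppose $\mathcal E_u(f)+\|f\|_u^2\le C$. Construct $\tilde f$ as in Step 2 of Section D, with $h=\min(R,1)/100$. Then (7) holds on the universal cover.

All derivatives of $F_i$ and $\tilde f$ are polynomially bounded in $u$ on the balls in (7), since $|\nabla^jq_i|\le C_j\sigma^{-j}\|q_i\|_K$. Interpolating between derivative orders on a slightly larger ball shows that (7) also holds for derivatives of each fixed order.

The selected samples have $\|q_a\|_K\le u^{o(1)}$, and $\ell_a$ is affine. Hence $\|\nabla^j\tilde f\|_\infty\le u^{o(1)}$ for $j\ge2$. Periodicity extends this to $j=1$, and the bound on $\|f\|_u$ extends it to $j=0$. By (4), it follows that $\ell_i-T_{X_i}\tilde f=O(\epsilon u^{o(1)})$ on $B_R$.

Fix $\theta<1$ and an integer $A\ge s$. In (2), keep only the terms $j=0$ and $s\le j\le A$, and restrict the integrals to $B_{\theta R}$. This gives $\mathcal E_u(f)\ge u^{-1}\sum_iW(X_i)-o(1)$, where
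$$W(y)=\frac{R^{2-2s}}{|B_R|}\int_{B_{\theta R}}\Big(|\tilde f(y+x)-T_y\tilde f(x)|^2+\sum_{j=s}^A\frac{\sigma^{2j}}{4^jj!}|\nabla^j\tilde f(y+x)|^2\Big)dx.$$
The function $W$ is nonnegative and has Lipschitz constant at most $u^{o(1)}$. The cell counts at scale $\epsilon$ and Parseval's identity therefore give
$$\mathcal E_u(f)+o(1)\ge\sum_\xi\mu_u(\xi)\,\big|\hat{\tilde f}(\xi)\big|^2, \tag{11}$$
where
$$\mu_u(\xi)=R^{2-2s}\Big[\frac1{\omega_m}\int_{B_\theta}\big|e^{\mathrm iR\xi\cdot w}-t_s(R\xi\cdot w)\big|^2dw+\theta^m\sum_{j=s}^A\frac{(\sigma|\xi|/2)^{2j}}{j!}\Big].$$
In the same way, $\|f-\phi\|_u=\|\tilde f-\phi\|_{L^2}+o(1)$ for smooth $\phi$. So $f_u\to f$ implies $\tilde f_u\to f$ in $L^2$.

For $\xi\ne0$, $\mu_u(\xi)$ tends to $\mu(\xi)$ when we let $u\to\infty$, then $\theta\uparrow1$ and $A\to\infty$. Fatou's lemma proves condition 1, and the upper bound then gives condition 2.

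The function
$$\eta\mapsto|\eta|^{2-2s}\int_{B_\theta}|e^{\mathrm i\eta\cdot w}-t_s(\eta\cdot w)|^2\,dw$$
is bounded and continuous, is positive for $\eta\ne0$, and has a positive limit at infinity. Since $R\ge c$, we get $\mu_u(\xi)\ge c$ for all $\xi\ne0$. By (11), centered functions with $\|f_u\|_u=1$ cannot have $\mathcal E_u(f_u)\to0$. This is condition 3.

**Learning.** If $s=1$ and $\sigma_\infty>0$, then (11) bounds $\tilde f_u$ in every $H^A$. Bounded sequences are therefore uniformly precompact, and the proof of Corollary 1(b) applies. In every other case $\mu(\xi)\le C|\xi|^2$. Since $m\ge2$, the proof of Corollary 1(a) applies with $H^1$ capacity. ∎

**Proof of Corollary 2.** Every subsequence has a further subsequence along which $\sigma$ converges and $R$ converges in $[0,\infty]$. Apply Corollary 1(a) if $R\to0$, and Theorem 3 otherwise. If $\sigma\to\sigma_\infty>0$ along a subsequence and the labels are not all equal, the hard-constraint solution for $\mathcal R_1$ has a nonconstant uniform limit there. So $\mathcal R_1$ does not collapse. ∎
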